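# Which Matrix Weights Guarantee Consensus of Undirected Switching Networks Subject to Actuator Saturation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single integrators on an undirected matrix-weighted network whose Laplacian null space is the consensus subspace reach consensus despite actuator saturation. Without saturation, they also reach consensus when the topology switches among such networks. This paper determines when the two constraints can be combined. Fix a finite set of positive semi-definite weights with positive definite sum. We prove that the componentwise saturated protocol achieves global consensus on all such switching networks with these weights, for every number of agents and every positive dwell time, if and only if every weight is diagonal. Otherwise some periodically switching network fails on an open set of initial states. The failure survives small measurement errors and also occurs under dynamic event-triggering. We then replace saturation by an arbitrary bounded, odd, Lipschitz and strictly passive function of each agent's total input. Some such function guarantees consensus if and only if the weights are simultaneously diagonalizable by congruence.

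## I. Introduction

Matrix weights allow one entry of an agent's state to respond to other entries of its neighbors' states [2]. The linear theory of such networks is well developed. It covers undirected switching topologies in continuous and discrete time [3]–[5] and, more recently, classes of directed signed networks [6]. In particular, switching among undirected networks that each reach consensus cannot destroy consensus, because the distance to the initial average is a common Lyapunov function.

For scalar weights, actuator saturation is also well understood. Global consensus of saturated single integrators on fixed graphs was established in [7] and, with event-triggered communication, in [8]. Switching among connected undirected graphs adds no difficulty: saturation only multiplies each input by a positive factor, so the theory of [9], [10] applies. For higher-order agents, low-gain feedback gives semi-global results [11].

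Pan, Shao, Li, Li and Xi [1] brought saturation to matrix-weighted networks. They proved global consensus on a fixed undirected network, under both continuous and dynamic event-triggered communication. Their Lyapunov function depends on the graph, and they observed that saturation changes the average of the states. Thus neither their argument nor the linear one covers a saturated network whose links come and go. We know of no earlier result that decides which weights tolerate both constraints.

This paper answers that question. Fix a finite set of positive semi-definite weights with positive definite sum. Call a protocol *safe* if it achieves global consensus for every number of agents and every switching, with positive dwell time, among undirected networks that use these weights and satisfy the null space assumption of [1]. The contributions are as follows.

1. The saturated protocol of [1] is safe if and only if all weights are diagonal (Theorem 9). In particular, consensus can fail on an always connected network whose edges all carry the same positive definite matrix, for every non-diagonal choice of that matrix. The event-triggered protocol of [1] fails as well (Theorem 11).
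2. Among bounded, odd, Lipschitz and strictly passive functions of the total input, a safe one exists if and only if the weights are simultaneously diagonalizable by congruence (Theorem 14).
3. If such a function is safe and is tangent to the identity at the origin, then it shares a complete flag of invariant subspaces with the weights (Theorem 15). Hence smoothing the saturation does not in general restore consensus.

The proofs exploit the fact that saturation breaks the reciprocity of an undirected link. An agent can pull arbitrarily many others while itself moving at bounded speed. A succession of agents, each used briefly, therefore acts as a fixed landmark. We arrange two populations that take turns restoring each other's landmarks. The construction uses three classical devices: equitable partitions [12], von Neumann's majority polynomial [13], and the tangency condition for invariant convex sets [14].

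Preliminaries and the problem formulation are given in §II and §III. The steering construction is developed in §IV. It is applied to componentwise saturation in §V and to general actuator laws in §VI. Examples and concluding remarks follow in §VII and §VIII.

## II. Preliminaries

### A. Notations

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. The function $\operatorname{sgn}$ acts entrywise on vectors. For $\Delta>0$, the map $\operatorname{sat}_\Delta$ clips every entry of a vector to $[-\Delta,\Delta]$. A family of symmetric matrices is *simultaneously diagonalizable by congruence* if there is an invertible $C$ such that $C^TWC$ is diagonal for every member $W$.

### B. Matrix-weighted Switching Networks

Throughout, $\mathcal W=\{W_1,\dots,W_w\}$ is a set of nonzero symmetric positive semi-definite $d\times d$ matrices such that
$$B=W_1+\dots+W_w$$
is positive definite. A *$\mathcal W$-network* is a simple undirected graph on $n$ agents with a weight $A_{ij}=A_{ji}\in\mathcal W$ on each edge. We put $A_{ij}=0$ for non-edges. Its Laplacian is the symmetric matrix $L$ with
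$$x^TLx=\sum_{i<j}(x_i-x_j)^TA_{ij}(x_i-x_j).$$

**Assumption 1.** $\operatorname{null}(L)=\{x:x_1=\dots=x_n\}$.

This is the assumption of [1], specialized to positive semi-definite weights. For positive definite weights it says that the graph is connected. If $B$ were singular, no network with $n\ge2$ could satisfy it.

**Definition 1.** A *switching network* is a piecewise constant family of $\mathcal W$-networks on a fixed set of agents, indexed by $t\ge0$, such that Assumption 1 holds at every time. The gaps between switching instants must have a positive lower bound, the dwell time.

We use the following special case of the convergence theorem of [10].

**Lemma 2** ([10]). *Let $a_{ij}(t)\ge0$ be bounded and measurable, with $a_{ij}\le Ka_{ji}$ for a constant $K$. Suppose that the pairs with $\int_0^\infty a_{ij}\,dt=\infty$ form a connected graph. Then all entries of any solution of $\dot\xi_i=\sum_ja_{ij}(t)(\xi_j-\xi_i)$ converge to a common limit.*

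## III. Problem Formulation

On a switching network, consider
$$\dot x_i=\sigma(\hat u_i),\qquad \hat u_i=\sum_jA_{ij}(t)(\hat x_j-\hat x_i),\qquad \hat x_i=x_i+e_i. \tag{1}$$
Here $x_i\in\mathbb R^d$, and $e_i(t)$ is a measurable error, for instance the one caused by sampling. Continuous communication means $e=0$. The protocol of [1] has $\sigma=\operatorname{sat}_\Delta$.

**Definition 3.** An *actuator law* is a bounded, odd, Lipschitz map $\sigma:\mathbb R^d\to\mathbb R^d$ that is strictly passive, meaning that $u^T\sigma(u)>0$ for $u\ne0$. It is *safe* for $\mathcal W$ if, for every $n$, every switching network and every initial state, the solution of (1) with $e=0$ satisfies $x_i(t)-x_j(t)\to0$ for all $i,j$.

We write $v=\sup\|\sigma\|$ and let $\Lambda$ be a Lipschitz constant of $\sigma$. Besides $\operatorname{sat}_\Delta$, an example of an actuator law is
$$\sigma_C(u)=\frac{CC^Tu}{\max\{1,\|CC^Tu\|/\Delta\}},$$
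where $C$ is invertible. Its values also lie in $[-\Delta,\Delta]^d$.

The problem is to decide which laws are safe for which weights. The scalar theory gives two sufficient conditions.

**Lemma 4.** *If all weights are diagonal, then $\operatorname{sat}_\Delta$ is safe. If all $C^TW_kC$ are diagonal, then $\sigma_C$ is safe.*

*Proof.* In the first case put $C=I$. Fix $l$ and let $\xi_i$ be the $l$th entry of $C^{-1}x_i$. In both cases
$$\dot\xi_i=\kappa_i(t)\sum_j(C^TA_{ij}(t)C)_{ll}\,(\xi_j-\xi_i),$$
where $\kappa_i\in(0,1]$ is bounded away from zero when $\hat u_i$ is bounded. Thus $\max_i\xi_i$ does not increase and $\min_i\xi_i$ does not decrease. This holds for every $l$, so the states are bounded and the $\kappa_i$ have a positive lower bound.

At each time, the edges with $(C^TA_{ij}C)_{ll}>0$ form a connected graph. Otherwise, the vector equal to the $l$th column of $C$ on one component and to zero elsewhere would violate Assumption 1. Every cut is therefore crossed by a pair whose coefficient has infinite integral, and Lemma 2 applies. ∎

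We will show that neither condition on the weights can be relaxed.

## IV. Steering Groups of Agents

### A. Realization of Gains

A *gain* is a combination of $W_1,\dots,W_w$ with nonnegative rational coefficients. A *pattern* on $N$ groups of agents is an array of gains $M_{ab}=M_{ba}$ with $M_{aa}=0$. Groups $a$ and $b$ are *linked* if $M_{ab}\neq0$. A *schedule* is a piecewise constant pattern. A group is *within $\varepsilon$* of a point if all its members are.

**Lemma 5.** *Let finitely many patterns on $N$ groups be given. There are arbitrarily large integers $q$ such that, for every sufficiently large prime $m$, each pattern is realized by a $\mathcal W$-network on $N$ groups of $m$ agents in the following sense. In the variables $z_i(t)=qx_i(t/q)$, every member $i$ of group $a$ satisfies*
$$\dot z_i=\sigma\Big(\sum_bf_{ib}+\phi_i\Big), \tag{2}$$
*where, for every $y\in\mathbb R^d$,*
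$$\|f_{ib}-M_{ab}(y-z_i)\|\le\operatorname{tr}(M_{ab})\max_{j\in b}\|z_j-y\|, \tag{3}$$
*and, with a constant $C_q$ independent of $m$,*
$$\|\phi_i\|\le\frac{4\operatorname{tr}B}{q}\max_j\|z_j-z_i\|+C_q\max_j\|e_j\|. \tag{4}$$
*These networks are subnetworks of one fixed $\mathcal W$-network, and they share a spanning subnetwork that satisfies Assumption 1. If $e=0$ and each group starts at a single point, then each group remains a single point.*

*Proof.* Write every gain in the patterns as $\sum_kc_kW_k$, and let $q$ be a common multiple of all denominators. Label each group by $\mathbb Z/m\mathbb Z$. The edges between groups $a<b$ split into the $m$ perfect matchings $i\mapsto i+s$. Reserve $\lfloor m/w\rfloor$ of them for each weight.

The following *backbone* is always present. Between groups $a$ and $a+1$, use one matching of each weight. Inside each group, give the cycle $i\mapsto i+k$ the weight $W_k$. For a prime $m>2w$, these cycles span the group and are edge-disjoint. For each $k$, the backbone edges of weight $W_k$ thus connect all agents. Hence $x^TLx=0$ implies $W_k(x_i-x_j)=0$ for all $i,j,k$. Summing over $k$ gives Assumption 1.

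To realize $M_{ab}=\sum_kc_kW_k$, switch on $qc_k$ further matchings of weight $W_k$ between $a$ and $b$. Let $f_{ib}$ be the sum of $q^{-1}A_{ij}(z_j-z_i)$ over these edges at $i$. Since $\|W_k\|\le\operatorname{tr}W_k$, we get (3). Let $\phi_i$ collect the backbone terms and all error terms. Each agent has at most four backbone edges of each weight, and its degree does not depend on $m$. This gives (4).

Finally, members of the same group have equally many neighbors of each weight in each group. The states in which every group is a single point therefore form an invariant subspace when $e=0$. ∎

We use two consequences of (2) repeatedly. Every agent moves at speed at most $v$. A member of a group that is linked to no other group moves at speed at most $\Lambda\|\phi_i\|$.

### B. Landmarks

**Definition 6.** A *derivation* from a configuration $P=(p_1,\dots,p_r)$ of points in $\mathbb R^d$ is a longer list $(p_1,\dots,p_\ell)$ in which each $p_k$ with $k>r$ is obtained by one of two operations.

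- *Mean:* $p_k=\big(\sum_{j<k}M_j\big)^{-1}\sum_{j<k}M_jp_j$, where the gains $M_j$ have positive definite sum.
- *Pull:* $p_k=z(\tau)$, where $\dot z=\sigma(M(p_j-z))$ and $z(0)=p_i$, for some $i,j<k$, some gain $M$ and some $\tau>0$.

Let $\langle P\rangle$ be the set of all points that occur in derivations from $P$, and let $K(P)$ be its closure.

Both operations are continuous in the points used, so they preserve $K(P)$. Midpoints are means, so $K(P)$ is convex. A mean can also copy an earlier point. We can therefore lengthen a derivation at will, and place any finite list of points of $\langle P\rangle$ at the end of a single derivation.

A *crew of size $J$* for a derivation consists of $J$ groups of each *type* $k=r+1,\dots,\ell$. The next lemma steers a crew using $r$ groups outside it, called *sources*. The group that serves as the $j$th source may be replaced finitely many times.

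**Lemma 7.** *Fix a derivation, $R>0$ and $\varepsilon\in(0,1]$. There are $T>0$, $\eta\in(0,\varepsilon]$ and $J_0$, with $\Lambda\eta T\le\varepsilon$, such that every crew of size $J\ge J_0$ has a schedule of duration $T$ with the following property. The crew is linked only to itself and to the sources. If*

- *the crew starts within $R$ of the origin,*
- *the $j$th source is within $\eta$ of $p_j$ while it serves, for each $j\le r$, and*
- *$\|\phi_i\|\le\eta$ for all members of the crew,*

*then at time $T$ every group of type $k$ is within $\varepsilon$ of $p_k$.*

*Proof.* First consider one index $k>r$ and an accuracy $\varepsilon_k>0$. We claim that there are $T_k,\eta_k>0$ and piecewise constant gains $M_j(t)$ such that every solution of
$$\dot z=\sigma\Big(\sum_{j<k}M_j(t)(p_j-z)+\omega(t)\Big),\qquad\|z(0)\|\le R+1,\quad\|\omega\|\le\eta_k, \tag{5}$$
satisfies $\|z(T_k)-p_k\|\le\varepsilon_k$.

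Take $\omega=0$. If $p_k$ is a mean, use its gains and put $M=\sum_jM_j$. The input is $u=M(p_k-z)$, and the derivative of $(z-p_k)^TM(z-p_k)$ is $-2u^T\sigma(u)$. Hence $z\to p_k$, uniformly on bounded sets of initial points. If $p_k$ is a pull, first approach its starting point $p_i$ in this way, with gain $B$, and then perform the pull. In either case we achieve accuracy $\varepsilon_k/2$ at some time $T_k$. Gronwall's inequality then provides $\eta_k$, which proves the claim. Put $G_k=\max_t\sum_j\operatorname{tr}M_j(t)$.

Choose the accuracies backward. Start from $\varepsilon_\ell=\varepsilon/3$, and take $0<\varepsilon_{k-1}\le\varepsilon_k$ with $3G_k\varepsilon_{k-1}\le\eta_k/2$, down to $\varepsilon_r$. Let $T=\sum_kT_k$. Choose $\eta>0$ such that
$$\eta\le\varepsilon_r,\qquad \eta\le\min_k\eta_k/2,\qquad\Lambda\eta T\le\varepsilon_r.$$
Divide $[0,T]$ into consecutive stages of lengths $T_{r+1},\dots,T_\ell$. Subdivide the stages into slots of length at most $\varepsilon_r/v$, and number all slots $1,\dots,J_0$.

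During stage $k$, link every group of type $k$, with gain $M_j(t)$, to a representative of $p_j$ for each $j<k$. For $j\le r$ the representative is the source. For $j>r$ the representative in slot $s$ is the $s$th group of type $j$. Thus a group of the crew serves as a representative in at most one slot.

We show by induction that the groups of type $k$ are within $3\varepsilon_k$ of $p_k$ from the end of stage $k$ onward. Before that stage they drift by at most $\varepsilon_r\le1$. During it, all representatives are within $3\varepsilon_{k-1}$ of their points. By (3), each member of type $k$ satisfies (5) with
$$\|\omega\|\le3G_k\varepsilon_{k-1}+\eta\le\eta_k.$$
It therefore ends the stage within $\varepsilon_k$ of $p_k$. Afterward it moves by at most $\varepsilon_r$ in its slot, and by at most $\Lambda\eta T\le\varepsilon_r$ while unlinked. Since $3\varepsilon_k\le\varepsilon$, the lemma follows. ∎

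It is essential that $T$ and $\eta$ do not depend on $J$. We can take a crew so large that each of its groups later needs to serve only for an arbitrarily short time.

## V. Networks with Componentwise Saturation

In this section $\sigma=\operatorname{sat}_\Delta$.

### A. Actuator Saturation

An agent whose input is saturated in every entry does not respond to small additional forces. If the input alternates between two opposite orthants for equal times, the agent returns exactly to its starting point. The following lemma shows that off-diagonal weights let such agents generate the landmarks needed to hold them in place.

**Lemma 8.** *Let $A$ be a positive definite gain with a nonzero off-diagonal entry in every row. Let $P$ consist of an orthonormal eigenbasis of $A$ and its negatives. For every $p\in P$ there are $y_p^+,y_p^-\in\langle P\rangle$ and $s_p\in\{-1,1\}^d$ such that*
$$\operatorname{sgn}\big(A(y_p^\pm-p)\big)=\pm s_p. \tag{6}$$

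*Proof.* Call a matrix $Q$ *available* if $F(y,y')=Qy+(I-Q)y'$ can be derived from $(y,y')$ for all $y,y'$. The matrix $e^{-\tau A}$ is available for each $\tau>0$. Indeed, pull from $y$ toward $y'$ with gain $A/k$ for time $k\tau$, where the integer $k$ is so large that no saturation occurs.

If $Q$ is available, then so is $3Q^2-2Q^3$. This is the coefficient of $y$ in
$$F\big(F(y,F(y,y')),\ F(F(y,y'),y')\big).$$
The iterates of $t\mapsto3t^2-2t^3$ tend to $0$ on $[0,1/2)$ and to $1$ on $(1/2,1]$.

Let $p,p'\in P$ have eigenvalues $\lambda<\lambda'$. Choose $\tau$ with $e^{-\tau\lambda'}<1/2<e^{-\tau\lambda}$. Iterating from $e^{-\tau A}$ gives available matrices $Q_k$ with $Q_kp+(I-Q_k)p'\to p+p'$. Hence $K(P)$ contains the sum of any two elements of $P$ with different eigenvalues.

Now fix $p\in P$ and let $E$ be its eigenspace. By convexity, $p+g\in K(P)$ for all sufficiently small $g\in E^\perp$. No coordinate vector is an eigenvector of $A$, so $E^\perp$ lies in no coordinate hyperplane. It therefore contains a vector $h$ with no zero entry. Put $g=cA^{-1}h\in E^\perp$ with $c>0$ small. The points $p\pm g$ belong to $K(P)$ and satisfy (6) with $s_p=\operatorname{sgn}h$. Since (6) is an open condition, they can be replaced by nearby points of $\langle P\rangle$. ∎

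**Theorem 9.** *The law $\operatorname{sat}_\Delta$ is safe for $\mathcal W$ if and only if every matrix in $\mathcal W$ is diagonal.*

*If some weight is not diagonal, there are a periodic switching network, a nonempty open set of initial states, two agents $i,j$ and constants $c,\gamma>0$ with the following property. Every solution of (1) that starts in this set, and whose errors all have norm at most $\gamma$, satisfies*
$$\|x_i(t)-x_j(t)\|\ge c\qquad\text{for all }t\ge0.$$
*The switching only turns links of fixed weight on and off, and a spanning subnetwork satisfying Assumption 1 is never turned off.*

*Proof.* Sufficiency is part of Lemma 4. Suppose that some weight is not diagonal.

*Step 1: reduction.* Let $S$ be the set of rows in which some weight has a nonzero off-diagonal entry. All weights are block diagonal with respect to $S$ and its complement. Since saturation acts entrywise, the entries in $S$ form a closed subsystem of (1). It suffices to construct the example for these blocks and then put the full weights on the same edges. Some blocks may vanish or coincide, which does not affect §IV, and the backbone gives Assumption 1 for the full weights.

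We may thus assume that $S$ contains every row. Choose positive integer coefficients outside finitely many hyperplanes to obtain a gain $A$ as in Lemma 8.

*Step 2: the schedule.* Take $P$ from Lemma 8, and a derivation $(p_1,\dots,p_\ell)$ in which all the points $y_p^\pm$ occur as distinct types. Let $2\mu>0$ be the smallest modulus of an entry of the vectors $A(y_p^\pm-p)$. Choose $\varepsilon\in(0,1/2]$ with $4\varepsilon\operatorname{tr}A\le\mu$, and put $R=3+\max_k\|p_k\|$. Let $T,\eta,J_0$ be given by Lemma 7. Fix an even $J\ge J_0$ with
$$vT/J\le\eta/4. \tag{7}$$

The network has two crews of size $J$ and one further group for each $p\in P$, called its *anchor*. Time is divided into rounds of length $T$. In each round, one crew is steered by Lemma 7, with the anchors as sources. The other crew *holds* the anchors, as follows. Divide the round into $J$ equal intervals. During the $s$th interval, link the anchor of $p$, with gain $\Gamma A$, to the $s$th holding group of type $y_p^+$ if $s$ is odd, and of type $y_p^-$ if $s$ is even. The crews exchange roles after every round, so the schedule has period $2T$.

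*Step 3: the remaining constants.* If all agents start a round within $R$ of the origin, they stay within $R+vT$ during it. By (3), the total input that an anchor member receives from the steered crew then has norm at most some $H$. This constant does not depend on $\Gamma$, $q$ or $m$. Choose an integer $\Gamma$ with
$$\Gamma\mu\ge H+\eta+\Delta. \tag{8}$$
The patterns are now fixed. Realize them by Lemma 5. By (4), we can choose first $q$ large and then $\gamma$ small, both independently of $m$, so that $\|\phi_i\|\le\eta$ in every such round.

*Step 4: induction over rounds.* Suppose that at the start of a round

- the anchor of each $p$ is within $\eta/2$ of $p$,
- each holding group of type $k$ is within $\varepsilon$ of $p_k$, and
- each steered group of type $k$ is within $3\varepsilon$ of $p_k$.

These conditions hold on a nonempty open set of states, and they place all agents within $R$ of the origin.

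A holding group is linked during at most one interval. By (7) and $\Lambda\eta T\le\varepsilon$, it stays within $3\varepsilon$ of its point throughout the round.

Let $i$ be a member of the anchor of $p$. By (7), it stays within $\eta\le\varepsilon$ of $p$ during the first two intervals. If $b$ is the holding group currently linked to it, then (3) gives
$$\|f_{ib}-\Gamma A(y_p^\pm-p)\|\le4\varepsilon\Gamma\operatorname{tr}A\le\Gamma\mu.$$
So $f_{ib}$ has sign vector $\pm s_p$, and all its entries have modulus at least $\Gamma\mu$. By (8), the total input is saturated in every entry, with the same signs. Therefore $\dot z_i=\Delta s_p$ in the first interval and $\dot z_i=-\Delta s_p$ in the second. The agent returns exactly to its starting point, and the argument repeats for each later pair of intervals.

The anchors thus remain within $\eta$ of their points and end the round where they began. Lemma 7 now shows that the steered crew ends within $\varepsilon$ of its points. The three conditions hold again, with the crews exchanged.

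Members of the anchors of $p$ and $-p$ stay at distance at least $2-2\eta\ge1$ for all time. In the original variables this gives $c=1/q$. The last assertion is part of Lemma 5. ∎

**Remark 10.** If $x(t)$ solves (1) with $e=0$, then $x(at)/a$ solves it for the weights $aW_k$, with the switching slowed by the factor $1/a$. A low common gain therefore does not restore global consensus. It lengthens the dwell time of the counterexample and enlarges its disagreement.

The counterexample also applies to the other settings of [1]. A fixed gauge transformation turns it into a structurally balanced signed network. For the leader-follower protocol, attach external inputs equal to zero to one agent, with weights $W_1,\dots,W_w$. This adds at most $(R+vT)\operatorname{tr}(B)/q$ to (4), so the same proof works.

### B. Event-triggered Mechanism

Now let $\hat x_i$ be the state last broadcast by agent $i$, with $\hat x_i(0)=x_i(0)$. A link that is switched on uses the last broadcast states of its endpoints. In the mechanism of [1], agent $i$ broadcasts whenever this is needed to maintain
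$$\theta\big(\varpi_i\|e_i\|^2-\rho\,\hat u_i^T\operatorname{sat}_\Delta(\hat u_i)\big)\le\psi_i, \tag{9}$$
where
$$\dot\psi_i=-\beta\psi_i+\delta\big(\rho\,\hat u_i^T\operatorname{sat}_\Delta(\hat u_i)-\varpi_i\|e_i\|^2\big),\qquad\psi_i(0)=\psi_0, \tag{10}$$
and
$$\varpi_i=n\Big(\sum_j\|A_{ij}\|\Big)^2+n\sum_j\|A_{ij}\|^2.$$
Under switching, $\varpi_i$ may be evaluated on the current network or maximized over the networks used. The next theorem holds for both choices.

**Theorem 11.** *Suppose that some weight is not diagonal. Fix any parameters $\rho\in[0,1)$, $\delta\in[0,1]$, $\beta>0$, $\theta>(1-\delta)/\beta$ and $\psi_0>0$, common to all agents. There are a periodic switching network and an initial state for which the system (1), (9), (10) has no Zeno behavior and does not reach consensus.*

*Proof.* By (9) and (10), $\psi_i(t)\ge\psi_0e^{-(\beta+\delta/\theta)t}$. A broadcast requires $\|e_i\|^2\ge\psi_i/(\theta\varpi_i)$, and $e_i$ grows from zero at speed at most $v$. This excludes Zeno behavior.

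Use the construction in Theorem 9, and start all entries outside $S$ at zero, where they remain. As long as all errors are at most $\gamma$, that proof and (3) give $\|\hat u_i\|\le D$, with $D$ and $\gamma$ independent of the group size $m$. During this time, (10) gives
$$\psi_i\le\bar\psi:=\max\{\psi_0,D^2/\beta\}.$$
Every agent has a neighbor, so $\varpi_i\ge n\min_k\|W_k\|^2$. Hence (9) gives
$$\|e_i\|^2\le\frac{D^2+\bar\psi/\theta}{n\min_k\|W_k\|^2}.$$
Choose $m$, and with it $n$, so large that the right side is at most $\gamma^2/4$. The errors start at zero and are continuous except when reset to zero. They therefore never reach $\gamma$, and Theorem 9 applies. ∎

## VI. Networks with General Actuator Laws

### A. Actuator Laws

A general law need not be constant anywhere, so agents can no longer be held in place exactly. We dispense with anchors and let each crew serve directly as the sources of the other. A subspace is called *invariant* if it is mapped into itself by $\sigma$ and by every weight.

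**Definition 12.** Let $U$ be an invariant subspace. A configuration $P\in U^r$ with $p_1\ne p_2$ is *renewable* if the following holds for every $\tilde P$ in some neighborhood of $P$ in $U^r$. For every $\varepsilon>0$ there are $p_1',\dots,p_r'\in\langle\tilde P\rangle$ and $c\in U$ with $\|p_a'-p_a-c\|<\varepsilon$ for all $a$.

**Lemma 13.** *If a renewable configuration exists, then $\sigma$ is not safe.*

*Proof.* We take $e=0$ and start each group at a single point of $U$. Each group then remains a single point of $U$. The distance between two configurations is the largest distance between corresponding points.

*Step 1: finitely many schedules.* Choose $0<\varepsilon\le\min\{1,\|p_1-p_2\|/6\}$ so that the closed $2\varepsilon$-neighborhood $\mathcal N$ of $P$ in $U^r$ lies in the neighborhood of Definition 12. A fixed sequence of operations produces points that depend continuously on the starting configuration. By compactness, finitely many such sequences, each with its own vector $c$, suffice to map every $\tilde P\in\mathcal N$ to within $\varepsilon$ of some $P+c$. Give them a common length, with $p_1',\dots,p_r'$ last. We call these last $r$ types the *outputs*. Let $R_0$ bound the norms of the vectors $c$ and of all points in these derivations, for all $\tilde P\in\mathcal N$. Put $R=3R_0+3\varepsilon$.

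For each $\tilde P\in\mathcal N$, choose one of these derivations that works for it and apply Lemma 7, obtaining a tolerance $\eta(\tilde P)$. Cover $\mathcal N$ by finitely many open balls with centers $P^k\in\mathcal N$ and radii $\eta(P^k)/2$. Let $\eta$ be the least of the tolerances $\eta(P^k)$, and $T$ the greatest of the corresponding durations. Take two crews of size $J=2^b$, where $J$ exceeds the corresponding numbers $J_0$ and $vT/J\le\eta/8$.

*Step 2: gathering.* Suppose that $J$ groups lie within $\varepsilon$ of one point. Label them by $\{0,1\}^b$. For each of the $b$ digits in turn, link the pairs that differ only in that digit, with gain $B$, for a time $T'$.

If $\phi=0$, oddness of $\sigma$ preserves the midpoint of each pair. The difference within a pair obeys $\dot h=-2\sigma(Bh)$ and tends to zero uniformly on bounded sets. For large $T'$, all $J$ groups therefore end within $\eta/8$ of their initial average. By Gronwall's inequality, there is $\eta'\in(0,\eta]$ such that they end within $\eta/4$ of it whenever $\|\phi_i\|\le\eta'$. Decrease $\eta'$ so that $\Lambda\eta'(T+bT')\le\eta/8$.

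Realize all these patterns, including the source assignments described below, by Lemma 5. Take $q$ so large that $\|\phi_i\|\le\eta'$ whenever all agents lie in a ball of radius $R+v(T+bT')$.

*Step 3: induction over rounds.* Suppose that, after a translation of coordinates, a round starts as follows.

- For some $\tilde P\in\mathcal N$, the groups of the $a$th output type of the first crew are within $\eta/4$ of $\tilde p_a$, for every $a$.
- The first crew is within $2R_0+2\varepsilon$ of the origin, and the second is within $R$.

This can be arranged initially. Choose $k$ with $\tilde P$ within $\eta(P^k)/2$ of $P^k$. Steer the second crew by the schedule for $P^k$. As sources, use the output groups of the first crew in turn, each for a fraction $1/J$ of the duration. The sources are then within
$$\eta(P^k)/2+\eta/4+\eta/8+\eta/8\le\eta(P^k)$$
of the points of $P^k$, so Lemma 7 applies. The outputs of the second crew end within $2\varepsilon$ of $P+c$.

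Complete the round by gathering each output type of the second crew, and move the origin to $c$. These outputs are now within $\eta/4$ of a configuration in $\mathcal N$. The whole second crew is within $2R_0+2\varepsilon$ of the new origin. The first crew has moved by at most $\eta/4$, so it is within $R$ of the new origin. The two conditions hold again, with the crews exchanged.

Repeating this defines a switching signal. It is a concatenation of schedules from a finite list, so it has a positive dwell time. At the start of every round, two groups are at distance at least $\|p_1-p_2\|-4\varepsilon-\eta/2\ge\varepsilon$. Consensus is not reached. ∎

We use an elementary fact about convex sets. Let $K$ be a closed convex proper subset of a subspace $V$, with nonempty interior in $V$. Then there are $x\in K$ and a unit vector $\nu\in V$ such that
$$\begin{aligned}&\nu^T(y-x)\le0\quad\text{for all }y\in K,\\&x+h/k\in K\quad\text{for all large }k,\text{ whenever }h\in V\text{ and }\nu^Th<0.\end{aligned} \tag{11}$$
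To see this, enlarge a ball about an interior point until it touches the boundary of $K$ at a point $x$. A supporting hyperplane at $x$ must be tangent to that ball.

**Theorem 14.** *A safe actuator law for $\mathcal W$ exists if and only if the matrices in $\mathcal W$ are simultaneously diagonalizable by congruence.*

*Proof.* Sufficiency is part of Lemma 4. Suppose that the condition fails. We find a renewable configuration, with $U=\mathbb R^d$, using means only. Means do not depend on $\sigma$, so Lemma 13 then applies to every actuator law.

The change of coordinates $y\mapsto B^{1/2}y$ turns means for the $W_k$ into means for the matrices $B^{-1/2}W_kB^{-1/2}$. We may therefore assume $B=I$. Let $E$ be the span of the common eigenvectors of the weights. It has an orthonormal basis of such vectors, so $V=E^\perp$ is nonzero by hypothesis. Both $E$ and $V$ are preserved by the weights, and means act separately on the two components.

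We claim that repeated means of any set that affinely spans $V$ are dense in $V$. Their closure $K$ is convex with nonempty interior in $V$. Suppose $K\ne V$, and take $x,\nu$ as in (11). Let $W\in\mathcal W$, and let $h\in V$ satisfy $\nu^Th<0$. For large $k$, the mean of $x$ with gain $I$ and $x+h/k$ with gain $W/l$ is
$$x+(lI+W)^{-1}Wh/k\in K.$$
Apply the first line of (11), multiply by $l$, and let the integer $l$ tend to infinity. This gives $\nu^TWh\le0$. By continuity, $\nu^TWh=0$ for all $h\in V\cap\nu^\perp$. Hence $\nu$ is an eigenvector of every weight, which contradicts $\nu\in E^\perp$. The claim follows.

Let $P$ be the vertices of a nondegenerate simplex in $V$, with $p_1=0$. If $\tilde P$ is close to $P$, its $V$-components affinely span $V$. For any positive integer $l$, the claim gives points $y_a\in\langle\tilde P\rangle$, obtained by means, whose $V$-components are within $1$ of $lp_a$. Along a common eigenvector, a mean is an ordinary convex combination. The $E$-components of the $y_a$ are therefore bounded independently of $l$. Consequently the means
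$$p_a'=(1-1/l)y_1+y_a/l$$
satisfy $p_a'-p_a-y_1=O(1/l)$. Thus $P$ is renewable. ∎

For a prescribed law, pulls give a further obstruction.

**Theorem 15.** *Let $\sigma$ be an actuator law with $\sigma(u)=u+o(\|u\|)$ as $u\to0$. If $\sigma$ is safe for $\mathcal W$, there are invariant subspaces*
$$\{0\}=V_0\subset V_1\subset\dots\subset V_d=\mathbb R^d,\qquad\dim V_k=k.$$
*In particular, the weights commute.*

*Proof.* Starting from $\mathbb R^d$, pass to an invariant subspace of codimension one for as long as possible. If no such flag exists, the process stops at an invariant $V\ne\{0\}$ that has no invariant hyperplane.

Let $\tilde P$ be any configuration that affinely spans $V$. Then $K=K(\tilde P)\subset V$ is convex with nonempty interior in $V$. Suppose $K\neq V$, and take $x,\nu$ as in (11). Let $M$ be a positive definite gain, and let $h\in V$ satisfy $\nu^Th<0$. For large $k$, the pull from $x$ toward $x+h/k$ with gain $kM$ stays in $K$. Its initial velocity is $\sigma(Mh)$, so $\nu^T\sigma(Mh)\le0$.

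Put $V'=V\cap\nu^\perp$. Continuity and oddness give $\sigma(MV')\subset V'$. Letting $h\to0$ along lines in $V'$ gives $MV'\subset V'$. Hence $MV'=V'$ and $\sigma(V')\subset V'$. Taking $M=B$ and $M=B+W$ shows that every weight $W$ preserves $V'$. So $V'$ is an invariant hyperplane of $V$, a contradiction.

Thus $\langle\tilde P\rangle$ is dense in $V$. The vertices of any nondegenerate simplex in $V$ are therefore renewable with $U=V$, and $\sigma$ is not safe by Lemma 13.

Finally, symmetric matrices that preserve a complete flag are diagonal in an orthonormal basis adapted to it. ∎

**Remark 16.** By Theorem 15 and Lemma 4, the radial saturation $\sigma_I$ is safe exactly when the weights commute.

Time invariance of the law matters in Theorem 14. The states grow at most linearly, so the law $\operatorname{sat}_\Delta(\kappa(t)\hat u_i)$ with $\kappa(t)=1/((t+2)\ln(t+2))$ and $e=0$ is eventually unsaturated. Since $\int_0^\infty\kappa\,dt=\infty$, it reaches consensus for every $\mathcal W$, although slowly.

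### B. Event-triggered Mechanism Design

The obstructions above arise because the bound is imposed after the contributions of the neighbors are summed. Bounding each link separately, a familiar device for scalar weights [15], preserves reciprocity. For comparison, we record the elementary consequence.

**Proposition 17.** *Let $g(h)=h/\max\{1,\|h\|\}$ and $a=\Delta/(n\max_k\|W_k\|)$. Consider*
$$\dot x_i=\operatorname{sat}_\Delta\Big(a\sum_jA_{ij}(t)\,g(\hat x_j-\hat x_i)\Big),$$
*where agent $i$ broadcasts at time zero and whenever $\|e_i(t)\|=\exp(-t)$. For every $\mathcal W$ and every switching network, there is no Zeno behavior and all states converge to their initial average.*

*Proof.* Each input has norm at most $\Delta$. Hence saturation is inactive, and broadcasts cannot accumulate in finite time. Oddness of $g$ preserves the average. Let $\xi$ be the vector of deviations from it, and let $\lambda>0$ be the least positive Laplacian eigenvalue among the finitely many networks used. Since $g$ is 1-Lipschitz, there is a constant $b$ with
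$$\frac12\frac{d}{dt}\|\xi\|^2\le-\frac{a\lambda\|\xi\|^2}{\max\{1,2\|\xi\|\}}+b\exp(-t)\|\xi\|.$$
Thus $\|\xi(t)\|\le\|\xi(0)\|+b$. The denominator is therefore bounded, and $\xi(t)\to0$. ∎

## VII. Examples

### A. A Single Weight

Let $A=\begin{bmatrix}2&1\\1&2\end{bmatrix}$ be the only weight. Its eigenvectors $p=(1,1)^T$ and $p'=(1,-1)^T$ have eigenvalues $3$ and $1$. Take anchors at $\pm p$ and $\pm p'$, omitting the normalization. Unsaturated pulls from $\pm p'$ toward $\pm p$, with transition matrix $e^{-A\ln2}$, produce the four landmarks $\pm\frac78p\pm\frac12p'$. These already satisfy (6):

| Anchor | Landmark | $A(\text{landmark}-\text{anchor})$ |
|---|---|---|
| $(1,1)$ | $(11/8,\ 3/8)$ | $(1/8,\ -7/8)$ |
| $(1,1)$ | $(3/8,\ 11/8)$ | $(-7/8,\ 1/8)$ |
| $(1,-1)$ | $(11/8,\ 3/8)$ | $(17/8,\ 25/8)$ |
| $(1,-1)$ | $(-3/8,\ -11/8)$ | $(-25/8,\ -17/8)$ |

The other two anchors follow by a change of sign.

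For the entrywise law $\tanh$ in the plane, the only lines mapped into themselves are the axes and the two diagonals. By Theorem 15, this smooth law is unsafe for every positive definite weight $\begin{bmatrix}a&b\\b&c\end{bmatrix}$ with $b\ne0$ and $a\ne c$.

### B. Several Weights

Any two weights with positive definite sum are simultaneously diagonalizable by congruence, so some $\sigma_C$ is safe for them. A set containing more than $d$ linearly independent weights never is. For example, take the projections $I-gg^T$ used in bearing-based control, for three pairwise non-parallel unit vectors $g\in\mathbb R^2$. They are linearly independent, so by Theorem 14 no actuator law is safe for them.

## VIII. Conclusion

Under componentwise saturation, consensus on all undirected switching networks that satisfy the null space assumption is guaranteed exactly for diagonal weights. Replacing saturation by another actuator law extends the guarantee exactly to weights that are simultaneously diagonalizable by congruence. Bounding each link separately works for all weights.

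These characterizations range over all network sizes and all positive dwell times. Our counterexamples use many agents, and their dwell time and disagreement may be small. The least number of agents needed for failure with a given non-diagonal weight remains open.
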